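\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sc}{\overline{S}}
\newcommand{\Hc}{\overline{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Minimal Bias for a Unique Stationary Point in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratic envelopes of cardinality and rank do not shrink large entries, but they give rise to dense local minima. Olsson, Carlsson and Gerosa proposed adding a small $\ell^1$- or nuclear-norm term to counter this. They proved, under a restricted isometry property (RIP) of order $K$ and a gap condition, that two stationary points differ in more than $K$ entries. This does not exclude dense minima.

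In this paper we determine how large the added term must be to remove every other stationary point. We first strengthen the separation theorem, under its original hypotheses, to a count in which small entries carry small weight. We then give an explicit threshold for the weight of the $\ell^1$ term. Above it the stationary point is unique for every matrix with the RIP, and below it some such matrix has a dense local minimizer. For every signal the threshold is exact up to a factor that tends to one when the sparsity and the squared residual are small relative to $K$. The separation and uniqueness results extend to rank regularization.
\end{abstract}

\section{Introduction and Background}

A sparse solution of a noisy linear system $Ax\approx b$ is often computed with an $\ell^1$ penalty. The problem is then convex, but the non-zero entries are shrunk. The quadratic envelope of $\mu\|x\|_0$, which is a minimax concave penalty \cite{zhang2010}, leaves large entries untouched. The price is that a dense exact solution with large entries is a local minimizer. Olsson, Carlsson and Gerosa \cite{source} (see also \cite{gerosa2022}) therefore studied the compromise
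\begin{equation}\label{eq:F}
F(x)=r_{\mu,\lambda}(x)+\|Ax-b\|^2,\qquad
r_{\mu,\lambda}(x)=\sum_i\big(\mu-(\sqrt\mu-|x_i|)_+^2\big)+\lambda\|x\|_1,
\end{equation}
where $t_+=\max(t,0)$. The shrinking bias is proportional to $\lambda$. They assumed the RIP
\begin{equation}\label{eq:rip}
(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2\quad\text{whenever }\|x\|_0\le K,
\end{equation}
and considered a stationary point $x'$ for which $z'=x'+A^T(b-Ax')$ satisfies the \emph{gap condition}
\begin{equation}\label{eq:gap}
|z'_i|\notin\Big[(1-\delta)\sqrt\mu+\frac\lambda2,\ \frac{\sqrt\mu}{1-\delta}+\frac\lambda2\Big]\quad\text{for all }i.
\end{equation}
Their main result \cite[Theorem 3]{source} is that any other stationary point $x''$ has $\|x''-x'\|_0>K$. If $\|x'\|_0<K/2$, then $x'$ also minimizes $F$ among vectors with at most $K/2$ non-zero entries. The separation is the same as for $\lambda=0$ \cite{olsson2017,carlsson2020}. The removal of dense minima, which is the purpose of $\lambda$, is supported in \cite{source} by experiments.

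Related guarantees restrict the set of competing points or change the problem. Fan and Lv \cite{fanlv} analyze a class of penalties containing $r_{\mu,\lambda}$. They treat global minimizers and sparse local minimizers, with $\lambda$ dominating the correlations between the noise and the columns of $A$. Local solutions that are sparse, or are reached along particular paths, are studied in \cite{zhangzhang,fengzhang}. Loh and Wainwright \cite{loh} prove uniqueness of the stationary point under an $\ell^1$ side constraint, when the restricted curvature of the data term exceeds the concavity of the penalty. The objective \eqref{eq:F} has no side constraint, and \eqref{eq:rip} does not provide that much curvature. In \cite{carlsson2020} spurious local minima are excluded for a different penalty, which requires the cardinality to be known. Sharp RIP thresholds are known for convex recovery \cite{caizhang}, and more recently for global minima \cite{rzhang} and factorized formulations \cite{mcraezhang} of the matrix LASSO. These problems contain no concave penalty.

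Here we ask for the smallest $\lambda$ that makes $x'$ the only stationary point of \eqref{eq:F}. With $k=\|x'\|_0$ and $R=\|Ax'-b\|$, the answer is an explicit number $\lambda^*$, defined in \eqref{eq:star}, which satisfies
\begin{equation}\label{eq:simple}
\lambda^*\le\min\left(\frac{2\delta}{\sqrt{1-\delta^2}}\sqrt{\frac{\mu k}{K}},\ \frac{4\delta}{1+\delta}\frac{\|x'\|_1}{K}\right)+\frac{\delta}{1+\delta}\frac{R^2}{K\sqrt\mu}.
\end{equation}
Thus the required bias stays bounded however large the signal is, and the noise enters quadratically. Our contributions are the following.
\begin{itemize}
\item Under the hypotheses of \cite{source}, we show that the separation still exceeds $K$ if an entry outside the support of $x'$ is counted only as $\min(1,2|x''_i|/\sqrt\mu)$. The factor $2$ is optimal (Theorem~\ref{thm:sep}).
\item We prove that $\lambda^*$ is the asymptotically exact threshold for uniqueness among \emph{all} stationary points, in the worst case over matrices with the RIP (Theorem~\ref{thm:main}).
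\item We prove separation and uniqueness for rank regularization, with the same bound \eqref{eq:simple} (Theorem~\ref{thm:matrix}).
\item We deduce that forward--backward splitting finds the global minimizer from every starting point.
\end{itemize}

\section{Relaxations and Stationary Points}

Throughout, $\mu>0$, $\lambda\ge0$, $0<\delta<1$, $K\ge2$ is an integer, and $A$ satisfies \eqref{eq:rip}. The letter $C$ denotes positive constants that depend only on $\delta$ and may change between occurrences. For an index set $H$ with complement $\Hc$, the vector $v_H$ agrees with $v$ on $H$ and is zero elsewhere. We abbreviate
\[
\tau=\sqrt\mu,\qquad \ell=\lambda/2,\qquad \phi(t)=|t|(\tau-|t|)_+ .
\]
The function $r_{\mu,\lambda}(x)+\|x\|^2$ is convex, and the subdifferential of $r_{\mu,\lambda}/2$ is given entrywise by
\[
\Psi(t)=\begin{cases}\{\sign(t)(\ell+(\tau-|t|)_+)\}&t\ne0,\\ [-\ell-\tau,\ell+\tau]&t=0.\end{cases}
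\]
A point $x$ is \emph{stationary} if $w=A^T(b-Ax)$ belongs to $\Psi(x)$. Every local minimizer is stationary.

Let $x'$ be stationary with support $S$, and put $w'=A^T(b-Ax')$. Then $|z_i'|=\ell+\max(\tau,|x_i'|)$ on $S$, while $|z_i'|=|w_i'|\le\ell+\tau$ on $\Sc$. Hence \eqref{eq:gap} is equivalent to
\begin{equation}\label{eq:gap2}
|x_i'|>\frac{\tau}{1-\delta}\quad(i\in S),\qquad |w_i'|<\ell+(1-\delta)\tau\quad(i\notin S).
\end{equation}
The following is the scalar estimate of \cite[Lemma 2]{source}, with a remainder term added.

\begin{lemma}\label{lem:scalar}
Let the scalars $x'$ and $w'\in\Psi(x')$ satisfy \eqref{eq:gap2}. If $x\ne x'$ and $w\in\Psi(x)$, then
\[
(1-\delta)(x-x')^2+(w-w')(x-x')>\begin{cases}\delta\phi(x)&x'=0,\\0&x'\ne0.\end{cases}
\]
\end{lemma}
\begin{proof}
If $x'=0$ we may assume $x>0$. Then
\[
(1-\delta)x+w-w'>(1-\delta)(x-\tau)+(\tau-x)_+\ge\delta(\tau-x)_+,
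\]
and we multiply by $x$. Otherwise we may assume $x'>\tau/(1-\delta)$, so that $w'=\ell$. If $x<0$ or $x\ge\tau$, then $(w-w')(x-x')\ge0$. If $0\le x<\tau$, then $w-w'\le\tau-x<(1-\delta)(x'-x)$.
\end{proof}

\section{Separation of Stationary Points}

The inequality $\|x''-x'\|_0>K$ allows almost all entries of $x''$ to be tiny, and such entries cost little in $\ell^1$-norm. To make use of $\lambda$ we need a count that takes size into account. Define
\[
N_H(v)=\|v_H\|_0+\sum_{i\notin H}\min\Big(1,\frac{2|v_i|}{\tau}\Big),\qquad
\Phi_H(v)=\sum_{i\notin H}\phi(v_i).
\]
Note that $N_H(v)\le\|v\|_0$. Enlarging $H$ can only increase $N_H$ and decrease $\Phi_H$.

\subsection{RIP Estimates for Dense Vectors}

Cai and Zhang \cite{caizhang} obtained sharp RIP bounds by writing a dense vector as an average of sparse ones. We produce such an average by the randomized form \cite{srinivasan} of pipage rounding \cite{ageev}. Since each rounding step changes at most two entries, the RIP also controls the variance.

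\begin{lemma}\label{lem:round}
Let $s>0$, $\|t\|_\infty\le s$ and $\|t\|_1\le ms$, with $m$ an integer. There is a random vector $u$ with mean $t$, entries in $\{0,\pm s\}$ and support inside that of $t$, such that $\|u\|_0\le m$ and
\[
\E\|A(u-t)\|^2\le(1+\delta)\,\E\|u-t\|^2=(1+\delta)(s\|t\|_1-\|t\|^2).
\]
If $\|t\|_1=ms$, then $\|u\|_0=m$.
\end{lemma}
\begin{proof}
After changing signs of columns we may assume $t\ge0$. Start at $t$. While two entries lie in $(0,s)$, transfer mass from one to the other until one of them reaches $0$ or $s$. Choose between the two directions at random so that the step has mean zero. If a single entry in $(0,s)$ remains, move it to $0$ or $s$, again with mean zero. Each step reduces the number of entries in $(0,s)$, and all steps of the first kind preserve the sum. The final vector $u$ therefore has at most $\lceil\|t\|_1/s\rceil$ non-zero entries, and exactly $m$ if $\|t\|_1=ms$.

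The steps $d_j$ are $2$-sparse martingale differences. Hence
\[
\E\|A(u-t)\|^2=\sum_j\E\|Ad_j\|^2\le(1+\delta)\sum_j\E\|d_j\|^2=(1+\delta)\,\E\|u-t\|^2.
\]
Finally, $\E u_i^2=st_i$.
\end{proof}

\begin{lemma}\label{lem:dense}
If $N_H(v)\le K$, then $\|Av\|^2\ge(1-\delta)\|v\|^2-\delta\,\Phi_H(v)$.
\end{lemma}
\begin{proof}
Put $s=\tau/2$ and write $v=h+t$, where $t$ consists of the entries with $i\notin H$ and $|v_i|<s$. By assumption $\|t\|_1\le ms$ for $m=K-\|h\|_0$. Take $u$ from Lemma~\ref{lem:round} and set $\Sigma=s\|t\|_1-\|t\|^2$, so that $2\Sigma\le\Phi_H(v)$. The vector $h+u$ is $K$-sparse and has mean $v$. Thus
\[
\|Av\|^2=\E\|A(h+u)\|^2-\E\|A(u-t)\|^2\ge(1-\delta)(\|v\|^2+\Sigma)-(1+\delta)\Sigma=(1-\delta)\|v\|^2-2\delta\Sigma.\qedhere
\]
\end{proof}

\subsection{Weighted Separation}

We can now strengthen the separation theorem of \cite{source} without adding any hypothesis.

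\begin{theorem}\label{thm:sep}
Let $x'$ be a stationary point with support $S$ that satisfies \eqref{eq:gap}. Every other stationary point $x''$ satisfies
\begin{equation}\label{eq:sep}
\|(x''-x')_S\|_0+\sum_{i\notin S}\min\Big(1,\frac{2|x''_i|}{\sqrt\mu}\Big)>K.
\end{equation}
For any $\delta$, $\mu$ and $\lambda$, the statement fails for large $K$ if the factor $2$ is replaced by a smaller constant.
\end{theorem}
\begin{proof}
Let $v=x''-x'$ and $w''=A^T(b-Ax'')$. Summing Lemma~\ref{lem:scalar} over the entries gives
\[
\|Av\|^2=\ip{w'-w''}{v}<(1-\delta)\|v\|^2-\delta\,\Phi_S(v).
\]
By Lemma~\ref{lem:dense} this forces $N_S(v)>K$, which is \eqref{eq:sep}. Optimality is proven in Section~\ref{sec:two}.
\end{proof}

\section{Uniqueness and Shrinking Bias}

Theorem~\ref{thm:sep} bounds the $\ell^1$-norm of a second stationary point from below. The $\ell^1$ term bounds it from above, and so takes over the role of the side constraint in \cite{loh}. Write $e=b-Ax'$, $R=\|e\|$ and $k=|S|$. If $x=x'+v$ is stationary and $w=A^T(e-Av)$, then
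\begin{equation}\label{eq:square}
\ip{w}{v}=\ip{e-Av}{Av}=\frac{R^2}4-\Big\|Av-\frac e2\Big\|^2.
\end{equation}
On $\Sc$ we have $w_iv_i=\ell|v_i|+\phi(v_i)$, and therefore
\begin{equation}\label{eq:energy}
\ell\|v_{\Sc}\|_1+\Phi_S(v)+\Big\|Av-\frac e2\Big\|^2=\frac{R^2}4-\ip{w_S}{v_S}.
\end{equation}
This already gives a test with explicit constants.

\begin{corollary}
Let $\lambda>0$. A stationary point $x'$ satisfying \eqref{eq:gap} is the only one if
\[
\lambda\sqrt\mu\,(K-k)\ge R^2+(4\sqrt\mu+2\lambda)\|x'\|_1 .
\]
\end{corollary}
\begin{proof}
Since $w_ix_i\ge0$, the right side of \eqref{eq:energy} is at most $R^2/4+(\ell+\tau)\|x'\|_1$. If $v\neq0$, the left side exceeds $\ell\tau(K-k)/2$ by Theorem~\ref{thm:sep}.
\end{proof}

\subsection{The Threshold}

This test deteriorates for large signals, and its constants are not optimal. To state the sharp result, let
\[
\psi(\alpha)=\max_{0\le\pi\le\tau}\Big(\pi\alpha-\frac{\pi^2}{1+\delta}\Big),\qquad
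B_J=R^2+4\sum_{i\in J}\psi(|x'_i|)\quad(J\subseteq S),
\]
and define
\begin{equation}\label{eq:star}
\lambda^*=\max_{J\subseteq S}\ \max_{c\ge\tau}\ \frac{\delta\,c\,B_J}{(1-\delta)\|x'_J\|^2+(1+\delta)Kc^2},
\qquad
\theta=\sqrt{\frac{\lambda^*}{\tau}}+\sqrt{\frac kK}.
\end{equation}
In the extremal examples, $J$ is the set of entries that the second stationary point sets to zero, and $c$ is about the size of the entries that replace them. Taking $\pi=\tau/2$ shows that
\begin{equation}\label{eq:psi}
\tau\alpha/4\le\psi(\alpha)\le\tau\alpha\quad\text{for }\alpha\ge\tau .
\end{equation}
The denominator in \eqref{eq:star} is at least $(1+\delta)Kc\tau$, and also at least $2c\sqrt{(1-\delta^2)K}\,\|x'_J\|$. Together with $\|x'_J\|_1\le\sqrt k\|x'_J\|$ this gives \eqref{eq:simple}. In particular $\theta\to0$ when $k/K\to0$ and $R^2/(K\mu)\to0$, uniformly in the size of $x'$.

\begin{theorem}\label{thm:main}
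There is a constant $C$, depending only on $\delta$, such that the following holds for $k\ge1$ and $0<\lambda\le\sqrt\mu$.
\begin{enumerate}
\item[(a)] Let $x'$ be a stationary point with $k$ non-zero entries and residual norm $R$ that satisfies \eqref{eq:gap}. If
\[(1-C\theta)\lambda>\lambda^*,\]
then $x'$ is the only stationary point of $F$. It is the unique global minimizer of both $F$ and $\mu\|x\|_0+\lambda\|x\|_1+\|Ax-b\|^2$.
\item[(b)] Let any $R\ge0$ and any $x'\in\R^k$ with $\min_i|x'_i|>\sqrt\mu/(1-\delta)$ be given. If
\[\lambda<(1-C\theta)\lambda^*,\]
then there are $b$ and $A$ satisfying \eqref{eq:rip} with the following properties. The vector $x'$, extended by zeros, is stationary and satisfies \eqref{eq:gap} and $\|Ax'-b\|^2\le R^2+k\lambda^2/(1-\delta)$. Moreover, $F$ has another strict local minimizer, with more than $K$ non-zero entries.
\end{enumerate}
\end{theorem}

A term of order $k\lambda^2$ in (b) is unavoidable, since $|w_i'|=\ell$ on $S$ forces $\|Ax'-b\|^2\ge k\ell^2/(1+\delta)$. Adding it to $R^2$ changes $\lambda^*$ by at most $C\theta^2\lambda$, so the two parts match.

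Part (b) is proven in Section~\ref{sec:lower}. For part (a) we use the next lemma, which is proven in Appendix~\ref{app:core}. The idea is that by \eqref{eq:energy} the vector $v$ is almost in the null space of $A$ and has little mass in entries well below $\tau$. For such vectors the RIP gives a sharp lower bound on the $\ell^1$-norm.

\begin{lemma}\label{lem:core}
Let $k\ge1$, $0<\lambda\le\tau$, $B\ge0$, $\Lambda>0$ and $\theta=\sqrt{\Lambda/\tau}+\sqrt{k/K}$. Suppose that $|H|\le4k$, $N_H(v)>K$, and
\begin{align}
\ell\|v_{\Hc}\|_1&\le B/4+\ell\|v_H\|_1,\label{eq:c1}\\
\|Av\|^2+\Phi_H(v)&\le2B+2\ell\|v_H\|_1,\label{eq:c2}\\
\delta cB&\le\Lambda\big((1-\delta)(\|v_H\|+\tau\sqrt k)^2+(1+\delta)Kc^2\big)\quad\text{for all }c\ge\tau.\label{eq:c3}
\end{align}
Then $(1-C\theta)\lambda\le\Lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume $x'\ge0$. Suppose that $x=x'+v$ is a second stationary point, with $w=A^T(b-Ax)$, and let $J=\{i\in S:w_i>\ell\}$. We verify the hypotheses of Lemma~\ref{lem:core} for $H=S$, $B=B_J$ and $\Lambda=\lambda^*$. Theorem~\ref{thm:sep} gives $N_S(v)>K$.

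For $i\in J$ we have $0\le x_i<\tau$ and $\pi_i:=w_i-\ell\in(0,\tau]$, so $-w_iv_i\le\ell|v_i|+\pi_ix_i'$. For $i\in S\setminus J$ we have $-w_iv_i\le\ell|v_i|$, because $w_i\le\ell$, and $w_i>0$ when $v_i>0$. Thus \eqref{eq:energy} yields
\begin{equation}\label{eq:energy2}
\ell\|v_{\Sc}\|_1+\Phi_S(v)+\Big\|Av-\frac e2\Big\|^2\le\frac{R^2}4+\sum_{i\in J}\pi_ix'_i+\ell\|v_S\|_1 .
\end{equation}
On $J$ the vector $A^T(Av-e/2)=w'/2-w$ has entries of magnitude at least $\pi_i$. We may assume $\theta<1$, so $k<K$, and then the RIP gives $\|Av-e/2\|^2\ge\sum_J\pi_i^2/(1+\delta)$. Inserting this in \eqref{eq:energy2} proves \eqref{eq:c1}.

Next, $\|Av\|^2\le2\|Av-e/2\|^2+R^2/2$. With \eqref{eq:energy2} this gives
\[
\|Av\|^2+\Phi_S(v)\le R^2+2\tau\|x'_J\|_1+2\ell\|v_S\|_1,
\]
and \eqref{eq:c2} follows from \eqref{eq:psi}. Finally $\|x'_J\|\le\|v_S\|+\tau\sqrt k$, so \eqref{eq:c3} follows from \eqref{eq:star}. Lemma~\ref{lem:core} now contradicts the assumption on $\lambda$.

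Since $F$ is continuous and $F\ge\lambda\|\cdot\|_1$, it has a global minimizer, which must be $x'$. The last claim follows because $r_{\mu,\lambda}\le\mu\|\cdot\|_0+\lambda\|\cdot\|_1$, with equality at $x'$.
\end{proof}

\subsection{Oracle Solutions}

Let $b=Ax_0+\epsilon$, where $x_0$ has support $S$ of size $k\ge1$. As in \cite{source}, the regularized oracle solution is the minimizer $x'$ of $\lambda\|x\|_1+\|Ax-b\|^2$ over vectors supported in $S$.

\begin{corollary}\label{cor:oracle}
There is a constant $C_0=C_0(\delta)$ such that, if the regularized oracle solution satisfies \eqref{eq:gap2} and
\[
C_0\Big(\sqrt{\frac{\mu k}K}+\frac{\|\epsilon\|^2}{K\sqrt\mu}\Big)\le\lambda\le\sqrt\mu,
\]
then it is the only stationary point of $F$.
\end{corollary}
\begin{proof}
Optimality on $S$ gives $w'_i=\ell\sign(x'_i)$ there, so $x'$ is stationary by \eqref{eq:gap2}. Split $e$ into its projection onto the span of the columns in $S$ and the orthogonal part. Their squared norms are at most $k\ell^2/(1-\delta)$ and $\|\epsilon\|^2$, respectively. Hence \eqref{eq:simple} gives $\lambda^*\le C\lambda/C_0$. Also $\sqrt{k/K}\le1/C_0$, so Theorem~\ref{thm:main}(a) applies when $C_0$ is large.
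\end{proof}

The bias can thus lie below the noise level. For example, let $A$ be $\frac n2\times n$ with independent $N(0,2/n)$ entries. With high probability \eqref{eq:rip} holds with $\delta=1/2$ and $K$ proportional to $n$ \cite{baraniuk}. Fix $x_0$ and $\epsilon$ with $k\le n/\log^2n$ and $\|\epsilon\|^2=\sigma^2n/2$, and take $\tau=5\sigma\sqrt{\log n}$. The residual is independent of the columns outside $S$, so with high probability
\[
\|w'_{\Sc}\|_\infty\le2R\sqrt{2\log (n)/n}\le2\sigma\sqrt{\log n}+o(\ell).
\]
Hence \eqref{eq:gap2} holds if the non-zero entries of $x_0$ are large enough, and a weight $\lambda$ of order $\sigma/\sqrt{\log n}$ gives uniqueness. A weight that dominates $\|A^T\epsilon\|_\infty$, as in \cite{fanlv}, has order at least $\sigma\sqrt{\log n}$.

\section{Rank Regularization}

Now consider $r_{\mu,\lambda}(\sigma(X))+\|\A X-b\|^2$, where $\sigma(X)$ lists the singular values in decreasing order. We assume that $\A$ satisfies \eqref{eq:rip}, in the Frobenius norm, for matrices of rank at most $K$. We use the following result of Lewis \cite{lewis}. If $g$ is convex and invariant under permutations and sign changes, then $Z\in\partial(g\circ\sigma)(X)$ exactly when $X$ and $Z$ have a simultaneous singular value decomposition and $\sigma(Z)\in\partial g(\sigma(X))$. It follows that $X$ is stationary exactly when
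\begin{equation}\label{eq:matstat}
X=U\diag(x)V^T,\qquad W:=\A^*(b-\A X)=U\diag(w)V^T,\qquad 0\le w_i\in\Psi(x_i),
\end{equation}
for some singular value decomposition of $X$. The gap condition for $X'$ is \eqref{eq:gap} with $z'=\sigma(X'+W')$. With $R=\|\A X'-b\|$, put
\begin{equation}\label{eq:sharp}
\lambda^\sharp=\max_{0\le y\le\sigma(X')}\ \max_{c\ge\tau}\ \frac{\delta c\,(R^2+4\tau\|y\|_1)}{(1-\delta)\|y\|^2+(1+\delta)Kc^2}.
\end{equation}
The argument that gave \eqref{eq:simple} shows that $\lambda^\sharp$ obeys the same bound, with $\|X'\|_*$ in place of $\|x'\|_1$. The next theorem is proven in Appendix~\ref{app:matrix}.

\begin{theorem}\label{thm:matrix}
Let $X'$ be a stationary point of rank $k$ that satisfies the gap condition.
\begin{enumerate}
\item[(a)] For every other stationary point $X$ there is a set $H$ of at most $3k$ indices with $N_H(\sigma(X-X'))>K$.
\item[(b)] Let $k\ge1$, $0<\lambda\le\sqrt\mu$ and $\theta=\sqrt{\lambda^\sharp/\tau}+\sqrt{k/K}$. If $(1-C\theta)\lambda>\lambda^\sharp$, then $X'$ is the only stationary point, and hence the unique global minimizer.
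\end{enumerate}
\end{theorem}

The examples of Theorem~\ref{thm:main}(b) also give second stationary points for matrices; see Section~\ref{sec:ex}. Theorem~\ref{thm:matrix}(b) is therefore asymptotically sharp whenever $\theta\to0$ and $\lambda^\sharp/\lambda^*\to1$, where $\lambda^*\le\lambda^\sharp$ is computed from $\sigma(X')$. Taking $J=S$ in \eqref{eq:star} shows that, as $k/K\to0$, both numbers are asymptotic to the right side of \eqref{eq:simple} in each of the following regimes:
\begin{itemize}
\item $\sigma_k(X')/\sqrt\mu\to\infty$ and $\|X'\|_F^2+R^2=o(K\mu)$;
\item $\sigma_1(X')=\sigma_k(X')$, $\|X'\|_F^2\ge\frac{1+\delta}{1-\delta}K\mu$ and $R^2=o(\mu\sqrt{kK})$.
\end{itemize}
So none of the three constants in \eqref{eq:simple} can be lowered, for vectors or for matrices. We do not claim that $\lambda^\sharp$ is exact for every spectrum.

\section{Optimization}

Once the stationary point is unique, the initialization no longer matters. We record the standard argument for forward--backward splitting,
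\begin{equation}\label{eq:fbs}
x_{j+1}=\argmin_x\ r_{\mu,\lambda}(x)+\rho\big\|x-x_j+\rho^{-1}A^T(Ax_j-b)\big\|^2,\qquad\rho>\max(1,\|A\|^2).
\end{equation}

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}(a), the iterates \eqref{eq:fbs} converge to $x'$ from every starting point. For all large $j$ they have support $S$ and satisfy $\|x_{j+1}-x'\|\le(1-\frac{1-\delta}\rho)\|x_j-x'\|$.
\end{proposition}
\begin{proof}
Comparing $x_{j+1}$ with $x_j$ in \eqref{eq:fbs} gives $F(x_{j+1})\le F(x_j)-(\rho-\|A\|^2)\|x_{j+1}-x_j\|^2$. So the iterates are bounded and the steps tend to zero. By optimality,
\[
w_{j+1}:=A^T(b-Ax_j)-\rho(x_{j+1}-x_j)\in\Psi(x_{j+1}).
\]
Since $\Psi$ has a closed graph, every cluster point is stationary. Thus $x_j\to x'$ and $x_j+w_j\to z'$. By \eqref{eq:gap}, for large $j$ the support of $x_j$ is $S$, and $w_j=w'$ on $S$. The iteration then reads $x_{j+1}-x'=\big((I-\rho^{-1}A^TA)(x_j-x')\big)_S$, and the rate follows from \eqref{eq:rip}.
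\end{proof}

The proof of convergence applies equally under the hypotheses of Theorem~\ref{thm:matrix}(b).

\section{Extremal Examples}\label{sec:ex}

In this section we prove the two optimality claims. As in the counterexamples for convex recovery \cite{davies,caizhang}, $A^TA$ is a rank one perturbation of a multiple of the identity. We choose it so that two prescribed points are stationary.

\begin{lemma}\label{lem:build}
Let $w'\in\Psi(x')$ and $w''\in\Psi(x'')$, and put $v=x''-x'$, $q=w'-w''$ and $p=v-q/(1+\delta)$. Suppose that $\ip pq>0$ and that the $K$ largest numbers $p_i^2$ sum to at most $\frac{2\delta}{1+\delta}\ip pv$. Then $x'$ and $x''$ are both stationary for some $b$ and some invertible $A$ satisfying \eqref{eq:rip}, and
\begin{equation}\label{eq:res}
\|Ax'-b\|^2=\frac{\|w'\|^2}{1+\delta}+\frac{\ip p{w'}^2}{\ip pq}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\ip pv=\|p\|^2+\ip pq/(1+\delta)>\|p\|^2$. Hence $G=(1+\delta)(I-pp^T/\ip pv)$ is positive definite, and $Gv=q$. Let $A=G^{1/2}$ and $b=Ax'+A^{-1}w'$. Then $A^T(b-Ax')=w'$ and $A^T(b-Ax'')=w''$. The Cauchy--Schwarz inequality gives \eqref{eq:rip}, and the Sherman--Morrison formula for $\ip{w'}{G^{-1}w'}$ gives \eqref{eq:res}.
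\end{proof}

The construction also works on square matrices if each vector is replaced by the corresponding diagonal matrix. Von Neumann's trace inequality then gives the RIP for rank at most $K$.

\subsection{The Factor 2 in Theorem~\ref{thm:sep}}\label{sec:two}

By scaling, let $\tau=1$. Given $s\in(\frac12,1]$, choose $N$ with $1+s/N<2s$. Take
\[
x'=0,\qquad w'=(\ell+\kappa)\one,\qquad x''=\big(\one_{K-1},\tfrac sN\one_N\big).
\]
For $\kappa=1-\delta$ we find
\[
q=\big((1-\delta)\one_{K-1},(\tfrac sN-\delta)\one_N\big),\qquad
p=\tfrac{\delta}{1+\delta}\big(2\cdot\one_{K-1},(1+\tfrac sN)\one_N\big).
\]
Then $\ip pq>0$ for large $K$. The second hypothesis of Lemma~\ref{lem:build} reduces to $1+s/N\le2s$, so it holds strictly. Both hypotheses persist for $\kappa$ slightly below $1-\delta$, and then \eqref{eq:gap} holds. However, $\sum_i\min(1,x_i''/s)=K$. So $2$ cannot be replaced by $1/s$.

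\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{sec:lower}

We may assume $x'>0$. Taking $C$ large, the hypothesis makes $\theta$ as small as we wish, and $\lambda<\lambda^*\le\theta^2\tau$. Let $J$ and $c$ attain the maximum in \eqref{eq:star}, and set
\[
N=\left\lceil\frac{(1-\delta)\|x'_J\|^2+(1+\delta)Kc^2}{2\delta c^2}\right\rceil>K,\qquad\bar c=c+\ell .
\]
Since $1/K\le\theta^2$ and $\ell/c\le\theta^2$,
\begin{equation}\label{eq:Nc}
\frac{B_J}{2\lambda^*}\le N\bar c\le(1+\theta^2)^2\frac{B_J}{2\lambda^*},\qquad\text{and hence}\qquad N\bar c\,\ell<(1-\theta)\frac{B_J}4 .
\end{equation}
For $i\in J$ let $\pi_i=\min(\tau,(1+\delta)x_i'/2)\ge\ell$ be the maximizer in the definition of $\psi(x'_i)$, and put $y_i=x'_i-(\pi_i-\ell)/(1+\delta)$. Then $0<y_i\le x_i'$ and $\pi_iy_i\ge\psi(x_i')$. Define
\[
\zeta=\frac{(1-\theta)R^2/2+\ell\|y\|_1}{N\bar c}.
\]
By \eqref{eq:psi} we have $R^2+\tau\|y\|_1\le B_J$. So \eqref{eq:Nc} gives $0\le\zeta\le\lambda^*<(1-\delta)\tau$. Append $N$ coordinates and choose
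\[
\begin{array}{c|ccc}
 &i\in J&i\in S\setminus J&\text{new coordinates}\\\hline
x'&x_i'&x_i'&0\\
w'&\ell&\ell&\zeta\\
x''&0&x_i'&\bar c+(\zeta-\ell)/(1+\delta)\\
w''&\pi_i&\ell&\ell
\end{array}
\]
The non-zero entries of $x''$ exceed $\tau$, so $w''\in\Psi(x'')$. Also $w'\in\Psi(x')$, and \eqref{eq:gap2} holds. In Lemma~\ref{lem:build} we get $p=(-y,0,\bar c\,\one_N)$, and by \eqref{eq:Nc},
\[
\ip p{w'}=(1-\theta)\frac{R^2}2,\qquad
\ip p{w''}=N\bar c\,\ell-\sum_{i\in J}\pi_iy_i<(1-\theta)\frac{R^2}4 .
\]
Thus $\ip pq>(1-\theta)R^2/4\ge0$. The choice of $N$ gives $(1-\delta)\|y\|^2+(1+\delta)K\bar c^2\le2\delta N\bar c^2$. Therefore
\[
\|y\|^2+K\bar c^2\le\frac{2\delta}{1+\delta}\|p\|^2<\frac{2\delta}{1+\delta}\ip pv,
\]
and Lemma~\ref{lem:build} applies. The last term of \eqref{eq:res} is at most $(1-\theta)R^2$, while
\[
\|w'\|^2=k\ell^2+N\zeta^2\le k\ell^2+\frac{R^4}{2N\bar c^2}+\frac{2k\ell^2\|y\|^2}{N\bar c^2}\le k\ell^2+\theta^2R^2+\frac{4\delta k\ell^2}{1-\delta}.
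\]
This proves the residual bound. Finally, for all small $d\ne0$,
\[
F(x''+d)-F(x'')=\|Ad\|^2+\sum_{i\in J}\big(2(\ell+\tau)|d_i|-2\pi_id_i-d_i^2\big)>0,
\]
so $x''$ is a strict local minimizer.\qed

{\small
\begin{thebibliography}{99}
\bibitem{ageev} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 8, 2004.
\bibitem{baraniuk} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.}, 28, 2008.
\bibitem{caizhang} T.~T. Cai and A.~Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
\bibitem{carlsson2020} M.~Carlsson, D.~Gerosa, and C.~Olsson. An unbiased approach to compressed sensing. \emph{Inverse Problems}, 36, 2020.
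\bibitem{davies} M.~Davies and R.~Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. \emph{IEEE Trans. Inform. Theory}, 55, 2009.
\bibitem{fanlv} Y.~Fan and J.~Lv. Asymptotic properties for combined $L_1$ and concave regularization. \emph{Biometrika}, 101, 2014.
\bibitem{fengzhang} L.~Feng and C.-H. Zhang. Sorted concave penalized regression. \emph{Ann. Statist.}, 47, 2019.
\bibitem{gerosa2022} D.~Gerosa, M.~Carlsson, and C.~Olsson. Bias versus non-convexity in compressed sensing. \emph{J. Math. Imaging Vision}, 64, 2022.
\bibitem{lewis} A.~S. Lewis. The convex analysis of unitarily invariant matrix functions. \emph{J. Convex Anal.}, 2, 1995.
\bibitem{loh} P.-L. Loh and M.~J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.}, 45, 2017.
\bibitem{mcraezhang} A.~D. McRae and R.~Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
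\bibitem{olsson2017} C.~Olsson, M.~Carlsson, F.~Andersson, and V.~Larsson. Non-convex rank/sparsity regularization and local minima. In \emph{ICCV}, 2017.
\bibitem{source} C.~Olsson, M.~Carlsson, and D.~Gerosa. Bias reduction in compressed sensing. arXiv:1812.11329, 2018.
\bibitem{srinivasan} A.~Srinivasan. Distributions on level-sets with applications to approximation algorithms. In \emph{FOCS}, 2001.
\bibitem{zhang2010} C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.}, 38, 2010.
\bibitem{zhangzhang} C.-H. Zhang and T.~Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.}, 27, 2012.
\bibitem{rzhang} R.~Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.
\end{thebibliography}}

\appendix

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}

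We first prove the lower bound on the $\ell^1$-norm.

\begin{lemma}\label{lem:null}
Let $K_0=K-|H|\ge1$, $N_H(v)>K$ and $\eta>0$. If
\[
\|Av\|^2+\Phi_H(v)\le\eta^2(\|v_H\|^2+K_0\tau^2),
\]
then for some $c\ge\tau$,
\begin{equation}\label{eq:null}
(1-C\eta)\big((1-\delta)\|v_H\|^2+(1+\delta)K_0c^2\big)\le2\delta c\,\|v_{\Hc}\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\eta$ is small, since the claim is trivial when $C\eta\ge1$. As $N_H(v)>K$, by continuity there is $s>\tau/2$ with $\sum_{i\notin H}\min(1,|v_i|/s)=K_0$. Write $v=h+t$, where $t$ consists of the entries with $i\notin H$ and $|v_i|<s$. Let $j$ be the number of $i\notin H$ with $|v_i|\ge s$, and let $m=K_0-j$. Then $\|t\|_1=ms$. Moreover $m\ge1$, because more than $K_0$ entries outside $H$ are non-zero. Define
\[
c=\max\Big(\frac{\|t\|^2}{\|t\|_1},\frac{\delta s}{1+\delta}\Big)\le s,\qquad\xi=(1+\delta)\frac cs-\delta\in[0,1].
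\]

Take $u$ from Lemma~\ref{lem:round}. The vectors $\omega=h+u$ and $y=h+\xi u$ are supported on a common set of at most $K$ indices. Their squared norms $\|h\|^2+ms^2$ and $\|h\|^2+\xi^2ms^2$ are not random. By the RIP,
\[
\ip{Ay}{A\omega}\ge\ip y\omega-\delta\|y\|\|\omega\|=\|h\|^2+\xi ms^2-\delta\|y\|\|\omega\| .
\]
If $\xi>0$, then $\|t\|^2=cms$, so $\E\|A(u-t)\|^2\le(1+\delta)ms(s-c)=(1-\xi)ms^2$. In all cases, therefore,
\[
\E\ip{Ay}{A\omega}=\E\ip{Ay}{Av}+\xi\,\E\|A(u-t)\|^2\le\sqrt{1+\delta}\,\|y\|\|Av\|+\xi(1-\xi)ms^2 .
\]
Comparing the two estimates gives $\|y\|-\delta\|\omega\|\le\sqrt2\,\|Av\|$. Multiply by $\|y\|+\delta\|\omega\|$, which is at most $(1+\delta)\|\omega\|$, and divide by $1+\delta$. After substituting for $\xi$ we obtain
\begin{equation}\label{eq:Xi}
\Xi:=(1-\delta)\|h\|^2+(1+\delta)mc^2\le2\delta c\|t\|_1+\sqrt2\,\|Av\|\|\omega\| .
\end{equation}

We have $\|v_H\|^2+K_0\tau^2\le4\|\omega\|^2\le C\,\Xi$, where the second inequality uses $c\ge\delta s/2$. The hypothesis thus gives $\|Av\|^2+\Phi_H(v)\le C\eta^2\Xi$, and \eqref{eq:Xi} becomes
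\begin{equation}\label{eq:Xi2}
(1-C\eta)\,\Xi\le2\delta c\|t\|_1 .
\end{equation}
Since $\|h\|^2\ge\|v_H\|^2+jc^2$ and $\|v_{\Hc}\|_1\ge\|t\|_1+jc$, this implies \eqref{eq:null} for our choice of $c$.

It remains to treat the case $c<\tau$. Then \eqref{eq:Xi2} gives $\Xi\le C\tau\|t\|_1$, and so
\[
\tau\|t\|_1-\|t\|^2\le\Phi_H(v)\le C\eta^2\tau\|t\|_1 .
\]
Hence $c\ge(1-C\eta^2)\tau$, and \eqref{eq:null} holds with $\tau$ in place of $c$ after increasing $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
We may assume that $\theta$ is small. Then $K_0=K-|H|\ge(1-4\theta^2)K\geq K/2$. Put $\Omega(c)=(1-\delta)\|v_H\|^2+(1+\delta)Kc^2$. For $c\ge\tau$ we have $\tau\sqrt k\le\theta\sqrt{\Omega(c)}$. So \eqref{eq:c3} and $\|v_H\|_1\le2\sqrt k\|v_H\|$ give
\begin{equation}\label{eq:Om}
\delta cB\le(1+\theta)^2\Lambda\,\Omega(c),\qquad c\|v_H\|_1\le C\theta\,\Omega(c).
\end{equation}
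Insert \eqref{eq:Om}, with $c=\tau$, into \eqref{eq:c2}. This shows that Lemma~\ref{lem:null} applies with $\eta^2=C(\theta^2+\theta\lambda/\tau)\ge\theta^2$. For the resulting $c\ge\tau$, \eqref{eq:c1} and \eqref{eq:Om} give
\[
(1-C\eta)\lambda\,\Omega(c)\le4\delta c\,\ell\|v_{\Hc}\|_1\le\delta cB+2\delta\lambda c\|v_H\|_1\le\big((1+\theta)^2\Lambda+C\theta\lambda\big)\Omega(c).
\]
Hence $(1-C\eta)\lambda\le\Lambda$. Since $\lambda\le\tau$, the number $\eta^2\le C\theta$ is small, and so $\lambda\le2\Lambda\le2\theta^2\tau$. This in turn gives $\eta\le C\theta$, which proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}

Let $X\ne X'$ be stationary, and use the notation of \eqref{eq:matstat} for both points. Put $Y=X-X'$, with singular value decomposition $Y=U_Y\diag(v)V_Y^T$. The map $Ay:=\A(U_Y\diag(y)V_Y^T)$ satisfies the vector RIP \eqref{eq:rip}, and $Av=\A Y$.

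\begin{proof}[Proof of (a)]
We reduce to Lemma~\ref{lem:scalar} by means of a doubly stochastic matrix; compare \cite{olsson2017}. Pad the matrices with zeros to make them square. The added pairs $(x'_j,w'_j)=(0,0)$ satisfy \eqref{eq:gap2}. With $U,V,U',V'$ orthogonal, set
\[
P^\pm_{ij}=\tfrac14\big((U^TU')_{ij}\pm(V^TV')_{ij}\big)^2 .
\]
Then $P^++P^-$ is doubly stochastic and $P^+_{ij}-P^-_{ij}=(U^TU')_{ij}(V^TV')_{ij}$. Expanding the products shows that
\[
\|Y\|_F^2=\sum_{i,j,\pm}P^\pm_{ij}(x_i\mp x'_j)^2,\qquad
\ip{W-W'}{Y}=\sum_{i,j,\pm}P^\pm_{ij}(w_i\mp w'_j)(x_i\mp x'_j).
\]
Apply Lemma~\ref{lem:scalar} to the pairs $(\pm x_j',\pm w_j')$. Since $Y\ne0$, some term of positive weight has $x_i\ne\pm x_j'$. As $\ip{W-W'}Y=-\|Av\|^2$, we obtain
\begin{equation}\label{eq:matgap}
(1-\delta)\|v\|^2-\|Av\|^2>\delta\sum_i(1-\beta_i)\phi(x_i),\qquad\beta_i=\sum_{j\le k}(P^+_{ij}+P^-_{ij}).
\end{equation}
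Here $0\le\beta_i\le1$ and $\sum_i\beta_i=k$.

For $a>0$, let $n_X(a)$ and $n_Y(a)$ count the singular values of $X$ and $Y$ at which $\phi>a$. The set $\{t\ge0:\phi(t)>a\}$ is an interval. Since $\rank(X-Y)=k$, the numbers of singular values of $X$ and $Y$ beyond either endpoint differ by at most $k$. Hence $n_Y(a)\le n_X(a)+2k$. Let $H_1$ consist of the $3k$ indices with the largest $\phi(v_i)$, or of all indices if there are fewer. Then
\begin{equation}\label{eq:layer}
\sum_i(1-\beta_i)\phi(x_i)\ge\int_0^\infty(n_X(a)-k)_+\,da\ge\int_0^\infty(n_Y(a)-3k)_+\,da=\Phi_{H_1}(v).
\end{equation}
By \eqref{eq:matgap}, \eqref{eq:layer} and Lemma~\ref{lem:dense}, we have $N_{H_1}(v)>K$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $H=H_1\cup\{1,\dots,k\}$. Then $|H|\le4k$ and $N_H(v)>K$, and \eqref{eq:layer} gives $\Phi_H(v)\le\sum_i\phi(x_i)$. Split $W=W_1+W_2$ by writing $w_i=\min(w_i,\ell)+(w_i-\ell)_+$.

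The matrix $W_1$ has operator norm at most $\ell$, and $\ip{W_1}X=\ell\|X\|_*$. Mirsky's inequality gives $\|X\|_*=\|Y+X'\|_*\ge\sum_i|v_i-x_i'|$. Consequently
\[
\ip{W_1}Y\ge\ell(\|X\|_*-\|X'\|_*)\ge\ell\sum_{i>k}v_i-\ell\sum_{i\le k}v_i\ge\ell\|v_{\Hc}\|_1-\ell\|v_H\|_1 .
\]
Let $\Pi$ project onto the span of the columns of $U$ with $x_i<\tau$, and put $y=\sigma(\Pi X')$. The matrix $W_2=\Pi W_2$ has operator norm at most $\tau$, so
\[
\ip{W_2}Y=\sum_i\phi(x_i)-\ip{W_2}{\Pi X'}\ge\Phi_H(v)-\tau\|y\|_1 .
\]
The identity \eqref{eq:square} holds with $\ip WY$ on the left and $e=b-\A X'$. With $B=R^2+4\tau\|y\|_1$ it yields
\[
\ell\|v_{\Hc}\|_1+\Phi_H(v)+\Big\|Av-\frac e2\Big\|^2\le\frac B4+\ell\|v_H\|_1 .
\]
This gives \eqref{eq:c1}, and also \eqref{eq:c2} because $\|Av\|^2\le2\|Av-e/2\|^2+R^2/2$.

Finally, $0\le y\le\sigma(X')$. Since $\Pi X'=\Pi X-\Pi Y$ and $\Pi X$ has operator norm at most $\tau$, we also have $y_i\le v_i+\tau$. Hence $\|y\|\le\|v_H\|+\tau\sqrt k$, and \eqref{eq:sharp} gives \eqref{eq:c3} with $\Lambda=\lambda^\sharp$. By Lemma~\ref{lem:core}, $(1-C\theta)\lambda\le\lambda^\sharp$, contrary to the assumption. So $X'$ is the only stationary point. The objective is continuous and coercive, and therefore $X'$ is its unique global minimizer.
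\end{proof}

\end{document}
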